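# A Short Proof of the O(α)-Approximation for the Minimum Power Cover Problem with Submodular Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the minimum power cover problem with submodular penalty (SPMPC) in the Euclidean plane. A sensor of radius $r$ consumes power $c\,r^\alpha$, where $c>0$ and $\alpha\ge 1$. Uncovered users are charged by a normalized, monotone, submodular function, given by a value oracle. Dai (2022) stated that this problem has a polynomial time $O(\alpha)$-approximation algorithm. We give a short proof, using a primal dual algorithm with ratio $e\lceil 5\sqrt\alpha\,\rceil^2+1\le 99\alpha$. Its geometry consists of a square grid, the triangle inequality and the parallelogram law. It avoids the packing lemma of the original proof, which is false as stated there.

**Keywords:** power cover; submodular penalty; primal dual; approximation algorithm

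## 1. Introduction

In the minimum power cover problem, users and sensors are points in the plane, and a sensor can cover the disk of radius $r$ around itself at power $c\,r^\alpha$. The task is to cover every user with the least total power. The primal dual method of Charikar and Panigrahy [1] selects disjoint disks and triples their radii, which gives the ratio $3^\alpha$. For the partial version, in which only a prescribed number of users must be covered, Li et al. [2] obtained the same ratio. Dai et al. [3] stated the ratio $O(\alpha)$, using relaxed independent sets.

In the version with submodular penalty, any set of users may be left uncovered at a price. Liu et al. [4] gave a $(3^\alpha+1)$-approximation algorithm, and Dai [5] combined it with relaxed independent sets to state the ratio $O(\alpha)$. Much heavier tools give a ratio independent of $\alpha$: one can combine the quasi-uniform sampling algorithm of Chan et al. [6] for weighted disk cover with the penalty framework of Li et al. [7]. Our aim is a short proof rather than the best ratio.

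We prove the $O(\alpha)$ guarantee of [5] for all $\alpha\ge1$, in the plane and for normalized monotone submodular penalties, with a different algorithm. We keep the ordinary independent set of [1,4] and change only the way in which it is enlarged. Instead of tripling a disk, we lay a grid of $O(\alpha)$ points around it and use the sensor nearest to each grid point. Moving sample points to their nearest neighbors, with an error quadratic in the spacing, is an idea from Dudley's approximation of convex bodies [8] and the approximate Voronoi diagrams of Arya and Malamatos [9]. The contribution here is its use in the enlargement step.

Section 2 states the problem and its dual. Section 3 reviews the algorithms of [4,5]. Section 4 gives the new algorithm and its analysis, and Section 5 concludes.

## 2. Preliminary

Let $U$ be a set of $n$ users and $S$ a set of $m\geq 1$ sensors in the plane, and write $|x-x'|$ for Euclidean distance. As in [5], the penalty $\pi:2^U\to\mathbb R_+$ is normalized ($\pi(\emptyset)=0$), monotone and submodular:
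$$\pi(A)+\pi(B)\ge\pi(A\cup B)+\pi(A\cap B)\qquad\text{for all }A,B\subseteq U.$$

A closed disk $D=\mathrm{Disk}(s,r)$ with $s\in S$ has center $o(D)=s$, radius $r(D)=r$, power $p(D)=c\,r^\alpha$ and user set $U(D)=U\cap D$. For a family $F$ of such disks, $p(F)$ is their total power and $U(F)$ is the set of users that they cover. The SPMPC problem asks for a family $F$ minimizing
$$p(F)+\pi(U\setminus U(F)).$$
The minimum is denoted by $OPT$. A family yields a power assignment of no greater cost, because at each sensor only the largest disk needs to be kept.

Let $\mathcal D=\{\mathrm{Disk}(s,|s-u|): s\in S,\ u\in U\}$. Empty disks can be dropped and the others shrunk until a user lies on the boundary, so some optimal family $F^*$ is contained in $\mathcal D$.

For $y\in\mathbb R_+^U$ write $y(T)=\sum_{u\in T}y_u$. The dual of the natural linear relaxation maximizes $y(U)$ subject to
$$y(U(D))\le p(D)\quad(D\in\mathcal D),\qquad\qquad y(T)\le\pi(T)\quad(T\subseteq U).\tag{1}$$
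A disk or a user set is *tight* if its constraint holds with equality. Every $y\ge 0$ satisfying (1) has
$$y(U)\le\sum_{D\in F^*}y(U(D))+y(U\setminus U(F^*))\le OPT.\tag{2}$$

Running times count oracle calls to $\pi$ and operations on real numbers. We use one outside result, and only for the running time: a submodular function on the subsets of an $n$-element set can be minimized with a number of evaluations and arithmetic operations polynomial in $n$ [10].

## 3. Overview of the Algorithms of [4,5]

Both algorithms raise $y$ until every user lies in a tight disk or a tight set. The algorithm of [4] then selects tight disks with pairwise disjoint user sets, largest first, and triples their radii.

The algorithm of [5] fixes an integer $t\ge2$ and selects a *relaxed independent set*. This means that two selected disks may share a user if the distance between their centers exceeds $2\sin\frac\pi t$ times the larger radius. The radii are then multiplied by $1+2\sin\frac\pi t$. Lemma 1 of [5], quoted there from [3], asserts that a user lies in at most $t-1$ disks of such a set. This leads to the bound
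$$(t-1)\left(1+2\sin\tfrac\pi t\right)^\alpha+1.\tag{3}$$

As stated in [5], that lemma fails for every $t\ge7$. Put a user at the origin, and for $i=1,\dots,N$ let $D_i$ have center $(10^i,0)$ and radius $10^i$. For $i<j$ the centers are at least $0.9\cdot10^j$ apart, while $2\sin\frac\pi t<0.87$. So these disks form a relaxed independent set, yet all $N$ of them contain the user.

For $t\le6$ the bound (3) exceeds $2^\alpha$, so a linear ratio needs exactly the range in which the lemma fails. The example does not show that the algorithm of [5] performs badly, only that its analysis is incomplete. We use no lemma from [3–5].

## 4. A Simpler Primal Dual Algorithm

For a point $z$ of the plane, let $s_z$ be a sensor nearest to $z$. The following lemma says that $s_z$ serves a user almost as well as a given sensor does, provided that $z$ is close to the midpoint between the two.

**Lemma 1.** *Let $u\in U$, $s\in S$ and $w=(u+s)/2$. For every point $z$,*
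$$|u-s_z|^2\le|u-s|^2+4|z-w|^2.$$

**Proof.** By the triangle inequality and the choice of $s_z$, we have $|u-s_z|\le|u-z|+|z-s|$. Hence
$$|u-s_z|^2\le2|u-z|^2+2|s-z|^2=|u-s|^2+4|z-w|^2,$$
where the equality is the parallelogram law. □

Put $k=\lceil5\sqrt\alpha\,\rceil$. For a disk $D$, divide the axis-parallel square with center $o(D)$ and side $5r(D)$ into $k^2$ equal square cells, and let $Z(D)$ be the set of their centers.

The algorithm has three stages. The first finds a maximal dual solution, the second selects an independent set of tight disks, and the third replaces each selected disk using its grid.

> **Algorithm 1** (Primal Dual Algorithm)
>
> **Input:** An instance $(U,S,c,\alpha,\pi)$.
>
> 1. Start with $y=0$. For each user $u$ in turn, raise $y_u$ as far as (1) allows.
> 2. Start with $I=\emptyset$. Scan the tight disks in order of nonincreasing radius, and add a disk to $I$ if it shares no user with any disk already in $I$.
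> 3. Set $F=\big\{\mathrm{Disk}\big(s_z,\ r(D)\sqrt{1+2/\alpha}\,\big): D\in I,\ z\in Z(D)\big\}$.
>
> **Output:** $F$ and the set $R=U\setminus U(F)$ of penalized users.

Since $y$ never decreases, a tight constraint stays tight. Thus, after the first stage, every user lies in a tight disk or a tight set.

**Lemma 2.** *Algorithm 1 runs in time polynomial in $n$, $m$ and $\alpha$.*

**Proof.** The increase of $y_u$ is the least slack of a constraint containing $u$. There are at most $mn$ disk constraints. The least slack of a set constraint is the minimum of the submodular function $T\mapsto\pi(T\cup\{u\})-y(T\cup\{u\})$ over $T\subseteq U\setminus\{u\}$. The second stage scans at most $mn$ disks, and the third finds at most $nk^2$ nearest sensors. □

**Lemma 3.** *$F$ covers every user that lies in a tight disk.*

**Proof.** Let $u$ lie in a tight disk $D'$ with center $s$. By the second stage, $D'$ shares a user with some $D\in I$ of radius $r\ge r(D')$, possibly $D'$ itself. Therefore $|u-s|\le r$ and $|s-o(D)|\le2r$.

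The midpoint $w=(u+s)/2$ is then within distance $5r/2$ of $o(D)$, so it lies in a cell of the grid of $D$. This cell has side $5r/k\le r/\sqrt\alpha$, so its center $z$ satisfies $|z-w|^2\le r^2/(2\alpha)$. Lemma 1 gives
$$|u-s_z|^2\le r^2(1+2/\alpha).\qquad\square$$

**Lemma 4.** *$\pi(R)\le y(U)$.*

**Proof.** We use the standard uncrossing argument [11]. If the sets $A$ and $B$ are tight, then submodularity and (1) give
$$\pi(A\cup B)\le\pi(A)+\pi(B)-\pi(A\cap B)\le y(A)+y(B)-y(A\cap B)=y(A\cup B),$$
so $A\cup B$ is tight. The empty set is also tight, and hence so is the union $T^*$ of all tight sets.

By Lemma 3, a user of $R$ lies in no tight disk, so it lies in $T^*$. By monotonicity, $\pi(R)\le\pi(T^*)=y(T^*)\le y(U)$. □

**Lemma 5.** *$p(F)\le e\,k^2\,y(U)$.*

**Proof.** Each $D\in I$ contributes at most $k^2$ disks to $F$, each of power $(1+2/\alpha)^{\alpha/2}p(D)\le e\,p(D)$. The disks of $I$ are tight and their user sets are disjoint, so
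$$p(F)\le e\,k^2\sum_{D\in I}p(D)=e\,k^2\sum_{D\in I}y(U(D))\le e\,k^2\,y(U).\qquad\square$$

**Theorem 1.** *For every $\alpha\ge1$, Algorithm 1 is a polynomial time $O(\alpha)$-approximation algorithm for the SPMPC problem in the plane with a normalized monotone submodular penalty. More precisely,*
$$p(F)+\pi(R)\le\big(e\lceil5\sqrt\alpha\,\rceil^2+1\big)\,OPT\le99\,\alpha\,OPT.$$

**Proof.** The running time is given by Lemma 2. Adding Lemmas 4 and 5 and applying (2) gives the first inequality. The second follows from $k\le6\sqrt\alpha$ and $36e+1<99$. □

This completes the proof. The three remarks below are not needed for it.

**Remark 1.** The proof of Lemma 3 names one grid point for each user. If only these points are used, the third stage finds at most $n$ nearest sensors, and the number of operations is polynomial in $n$ and $m$ alone.

**Remark 2.** In the proof of Lemma 3 we also have $|u-o(D)|\le3r$. So tripling the disks of $I$ gives the ratio $3^\alpha+1$ of [4], and returning the cheaper of the two solutions achieves both bounds.

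The bound $99\alpha$ is below the estimate $e^{2\pi}\alpha\approx535\alpha$ given in [5]. Minimizing (3) over $t$ would give about $2\pi e\,\alpha\approx 17\alpha$ for large $\alpha$. That value rests on the false lemma, and we do not claim (3) for every $\alpha$ and $t$. The next remark does improve on it for all sufficiently large $\alpha$.

**Remark 3.** A different grid gives the ratio $O(\sqrt\alpha)$. Let $q=\lceil\sqrt\alpha\,\rceil$. Let $G$ consist of the points of $[-3,3]^2$ with one coordinate in $\frac14\mathbb Z$ and the other in $\frac1{4q}\mathbb Z$, and use $Z(D)=o(D)+r(D)\,G$. Since $|G|\le50(24q+1)$, only Lemma 3 has to be checked again.

The case $r(D)=0$ is trivial, so assume $o(D)=0$ and $r(D)=1$. The segment $su$ then lies in $[-3,3]^2$. There are two cases.

* Both coordinates of $u-s$ are less than $\frac12$ in absolute value. Some $z\in G$ satisfies $|z-w|^2\le\frac1{32}$, and Lemma 1 gives $|u-s_z|^2\le\frac12+\frac18<1$.
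* Some coordinate of $u-s$ is at least $\frac12$ in absolute value. Then a point $x=(1-\lambda)s+\lambda u$ with $\frac14\le\lambda\le\frac34$ has that coordinate in $\frac14\mathbb Z$, so some $z\in G$ satisfies $|z-x|\le\frac1{8q}$. As before, $|u-s_z|\le|u-z|+|z-s|$. The Cauchy–Schwarz inequality and expansion of the squares give
$$|u-s_z|^2\le\frac{|u-z|^2}{1-\lambda}+\frac{|s-z|^2}{\lambda}=|u-s|^2+\frac{|z-x|^2}{\lambda(1-\lambda)}\le1+\frac1{12q^2}\le1+\frac2\alpha.$$

The resulting ratio is at most $50e(24q+1)+1=O(\sqrt\alpha)$.

## 5. Conclusions

We have proved that the SPMPC problem in the plane, with a normalized monotone submodular penalty, has an $O(\alpha)$-approximation algorithm for every $\alpha\ge1$. The selected disks share no user, so no bound on overlaps, no angle estimate and no optimization over a parameter is needed. Whether the relaxed independent set algorithm of [5] itself has ratio $O(\alpha)$ is not decided here.
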